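# Beating the Monte Carlo Rate for Shapley Values of Black-Box One-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo estimators of Shapley values and other probabilistic values have error of order $1/\sqrt m$ after $m$ evaluations of the value function. Regression adjustment multiplies this by the error of a learned surrogate, which leaves open how fast an efficient algorithm can make the product fall. We give an unbiased, polynomial-time estimator with error $\mathrm{poly}(n)\,B\sqrt K/m$ for every one-hidden-layer network with $n$ features, $K$ units, arbitrary Lipschitz activations, and weight norm $B$. It sees only coalition values and an upper bound on $B\sqrt K$. The number of evaluations needed for error $\epsilon$ thus grows as $1/\epsilon$ instead of $1/\epsilon^2$.

This follows from a bound for arbitrary value functions in terms of their low-rank approximation profile. For Shapley and Banzhaf values and $m\le 2^{n-4}$, the bound is minimax optimal for every profile, up to a factor polynomial in $n$. In the same setting, estimators that are linear in the value function, such as Kernel SHAP and Leverage SHAP, cannot beat $1/\sqrt m$ on these networks by more than logarithmic factors. Our polynomial in $n$ is large, so the results concern rates and not practical budgets.

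## 1 Introduction

Explaining a prediction often means dividing credit for it among $n$ features. A *value function* $v:2^{[n]}\to\mathbb R$ records what the model outputs when it is given only a subset of them. The *probabilistic value* of feature $i$ is

$$\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|}\,[v(S\cup\{i\})-v(S)],$$

where $p_s\ge0$ and $\sum_s\binom{n-1}{s}p_s=1$. Shapley values take $p_s=\frac1n\binom{n-1}{s}^{-1}$, and Banzhaf values take $p_s=2^{1-n}$.

We treat $v$ as a black box and count its evaluations. The *error* of an estimate $\tilde\phi$ means $(\mathbb E\|\tilde\phi-\phi(v)\|_2^2)^{1/2}$. Running time is the expected number of exact arithmetic operations. We assume $n\geq2$ and identify subsets with strings $z\in\{0,1\}^n$.

### 1.1 The Cost of Estimating Probabilistic Values

Set $p_{-1}=p_n=0$ and $a_i(S)=p_{|S|-1}\mathbb 1[i\in S]-p_{|S|}\mathbb 1[i\notin S]$, so that $\phi(v)=\sum_S v(S)a(S)$. Define

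$$Z=\sum_S\|a(S)\|_2,\qquad \mathcal D(S)=\|a(S)\|_2/Z .$$

Always $Z\le\sum_S\|a(S)\|_1=2n$, and $Z=O(\sqrt n)$ for Shapley and Banzhaf values. Maximum Sample Reuse (MSR) [WJ23] averages $v(S)a(S)/\mathcal D(S)$ over samples from $\mathcal D$. Like permutation sampling [CGT09], it converges at rate $1/\sqrt m$.

Witter, Liu, and Musco [WLM25] introduced *Regression MSR*, which learns a surrogate $g$ and applies MSR to $v-g$. With a fresh sample $\mathcal S$ it is unbiased, and

$$\mathbb E\|\tilde\phi-\phi(v)\|_2^2\le \frac{Z^2}{|\mathcal S|}\;\mathbb E_{S\sim\mathcal D}[v(S)-g(S)]^2. \tag{1}$$

In their experiments on neural networks and random forests, linear surrogates stop improving while tree surrogates keep improving with $m$. This suggests that learning can change the rate of convergence. Their theorem does not decide this, because it leaves the residual in (1) unbounded.

**Beyond a fixed surrogate.** For smooth integrands in fixed dimension, approximating and then correcting is known to improve the rate, but the gain in the exponent vanishes as the dimension grows [Bak59]. For probabilistic values, recent work refines the sampling and its analysis [MW25, LYL26, LLZT26] or enlarges the surrogate class [FWM26, FBK+26]. Games with interactions of order at most $t$ can be solved exactly with $O(n^{\lceil t/2\rceil})$ evaluations [HW23, UM26], but one ReLU unit can have interactions of every order. Tensor-network surrogates have also been proposed [HLR26, HR26], with attribution bounds that assume a uniformly accurate fit.

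One could instead fit a network to the observed values and appeal to fast generalization rates, but fitting networks is NP-hard in general. To our knowledge, no efficient black-box estimator was known to reach the rate $1/m$ for ReLU networks with real weights.

### 1.2 Our Contributions

We introduce *Crossover MSR*. It learns its surrogate by evaluating $v$ on strings that splice the beginning of one coalition to the end of another. We prove three results.

1. For every probabilistic value, Crossover MSR has error $\mathrm{poly}(n)\,\Gamma/m$ when given an upper bound $\Gamma$ on a low-rank approximation parameter $\Gamma_m(v)$ (Theorem 1). One-hidden-layer Lipschitz networks have $\Gamma_m(v)\le2B\sqrt K$ (Corollary 2).
2. For Shapley and Banzhaf values and $m\le2^{n-4}$, every estimator has worst-case error $\Omega(\Gamma_m/m)$, whatever the approximation profile (Theorem 5). The exponent $1$ cannot be improved even for a single ReLU unit.
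3. In the same setting, every linear estimator has error $\Omega(1/(\sqrt m\log^2(2m)))$ on some ReLU network with $B\le1$ and logarithmic width (Theorem 6).

The closest techniques come from learning theory. Functions of *exactly* low rank can be learned as multiplicity automata [BBB+00]. Together with (1), this already gives the rate $1/m$, up to polynomial factors, for tree ensembles of polynomial size. Real-weight networks, however, can have exponential rank.

Liu and Moitra [LM25] and Golowich, Liu, and Shetty [GLS25] learn low-rank sequence models from queries. Our coarse learner takes from [GLS25] the idea of solving for the coefficients at all positions together. Their guarantee needs the approximation error to be a large inverse power of the rank. We can afford no loss in the rank at all.

Our fine learner is a tensor-train cross approximation [OT10], stabilized by leverage score sampling [SS11]; see [HNP23] for a related use of least squares. The boosting step is a variant of Freund's [Fre95].

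## 2 Crossover MSR

For $0\le k\le n$, the *$k$th unfolding* of $f:\{0,1\}^n\to\mathbb R$ is the matrix $f^{[k]}(x,y)=f(xy)$. Its rows are prefixes $x\in\{0,1\}^k$ and its columns are suffixes $y\in\{0,1\}^{n-k}$. We measure matrices in the standard factorization norm

$$\gamma_2(E)=\min\Big\{\max_x\|\alpha_x\|_2\,\max_y\|\beta_y\|_2\;:\;E(x,y)=\langle\alpha_x,\beta_y\rangle\Big\}.$$

The *profile* of $f$ is the sequence $\theta_1(f)\geq\theta_2(f)\geq\cdots$, and $\Gamma_m(f)$ summarizes it at budget $m$:

$$\theta_R(f)=\max_{k}\ \min_{\operatorname{rank}L<R}\gamma_2\big(f^{[k]}-L\big),\qquad \Gamma_m(f)=\max_{1\le R\le\sqrt m}\sqrt R\;\theta_R(f).$$

Algorithm 1 builds one predictor for each accuracy level $\tau_\ell$. Coarse predictors are almost never wrong by more than their level. Fine predictors are more precise but fail more often, so each is clipped to a band around the previous one. The algorithm calls two weak learners, Coarse and Fine, described below. We assume $m<2^n$, since otherwise all coalitions can be enumerated. Throughout, $C_0$ is a sufficiently large absolute constant.

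---

**Algorithm 1: Crossover Maximum Sample Reuse**

**Input:** budget $m$, access to $v$, weights $\mathbf p$, and a number $\Gamma>0$.

1. Let $\lambda=\log_2(2m)$, and let $J$ be the largest integer with $C_0n^6\lambda^54^J\le m$. If $J<1$, set $g=0$ and go to Step 4. Otherwise set $T=4J+1$ and $\tau_\ell=132n^2T\Gamma\,2^{-\ell}$.
2. For each $s=1,\dots,n-1$, let $\mu=\mathrm{Bernoulli}(s/n)^{\otimes n}$ and $g_{s,0}=0$. For $\ell=1,\dots,J$, set $A=4^{J-\ell}$ and do the following.
   - For $t=1,\dots,T$, train $h_t$ on the distribution proportional to $\omega_{t-1}\mu$, where
   $$\omega_{t}(z)=\min\big\{A,\ 2^{\#\{i\le t\,:\,|h_i(z)-v(z)|>\tau_\ell\}}\big\}.$$
   Use Coarse with $R=4^\ell$ if $2\ell\le J$, and Fine with $R=2^J$ otherwise.
   - Let $g_{s,\ell}(z)$ be the median of $h_1(z),\dots,h_T(z)$, clipped to the interval $g_{s,\ell-1}(z)\pm\tau_{\ell-1}$.
3. Let $g(S)=g_{|S|,J}(S)$ for $0<|S|<n$, and let $g=v$ on $\emptyset$ and $[n]$. Clip $g$ to $[-\Gamma,\Gamma]$.
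4. Draw independent samples $\mathcal S$ of size $\lceil m/2\rceil$ and $\mathcal S'$ of size $m^2$ from $\mathcal D$. Return
$$\tilde\phi=\frac1{|\mathcal S'|}\sum_{S\in\mathcal S'}g(S)\frac{a(S)}{\mathcal D(S)}+\frac1{|\mathcal S|}\sum_{S\in\mathcal S}[v(S)-g(S)]\frac{a(S)}{\mathcal D(S)}.$$

Step 2 samples by rejection: draw $z\sim\mu$, evaluate $v(z)$, and accept with probability $\omega_{t-1}(z)/A$. If a learner needs $q$ samples and $2qA$ draws do not supply them, *abort*: set $g=0$ and go to Step 4.

---

The first sum in Step 4 does not evaluate $v$. So the surrogate need not belong to a family whose probabilistic values can be computed exactly.

**Theorem 1 (Crossover Guarantee).** *For every $v$ and $\mathbf p$, Algorithm 1 is unbiased, makes at most $m$ evaluations, and runs in time $\mathrm{poly}(n,m)$. Suppose that some function $f$ satisfies*

$$\Gamma_m(f)+\sqrt m\,\|v-f\|_\infty\le\Gamma. \tag{2}$$

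*Then, for an absolute constant $C$,*

$$\big(\mathbb E\|\tilde\phi-\phi(v)\|_2^2\big)^{1/2}\le C\,Z\,n^{11/2}\log_2^4(2m)\;\frac{\Gamma}{m}.$$

Since $Z\le2n$ and $m<2^n$, the bound is $\mathrm{poly}(n)\,\Gamma/m$. Taking $f=v$ gives the statement in Section 1.2. For other $f$, only the difference $v-f$ is charged at the Monte Carlo rate.

**Neural networks.** Consider a one-hidden-layer network with first-layer weights $W_{ji}$, an explicand $\mathbf x^e$, and a baseline $\mathbf x^b$. Its interventional value function is

$$v(z)=\sum_{j=1}^K\psi_j(\langle w_j,z\rangle),\qquad w_{ji}=W_{ji}(x^e_i-x^b_i), \tag{3}$$

where $\psi_j$ absorbs the activation, the biases, and the output weight. If $\psi_j$ is $L_j$-Lipschitz, the *weight norm* is $B=|v(\emptyset)|+\sum_jL_j\|w_j\|_1$.

**Corollary 2 (Networks).** *Every $v$ of the form (3) with Lipschitz $\psi_j$ has $\Gamma_m(v)\le2B\min\{\sqrt K,m^{1/4}\}$. Given this bound, Algorithm 1 has error at most*

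$$\mathrm{poly}(n)\cdot B\cdot\min\big\{\sqrt K/m,\ m^{-3/4}\big\}.$$

The activations may be unknown and may differ between units. An average over finitely many baselines is again of the form (3), with more units. Appendix C gives the same bound for tree ensembles and product-kernel machines.

**The weak learners.** In the next two lemmas, (2) holds, $R$ and $T$ are positive integers, and $r=8nTR$ satisfies $2(r+1)\le\sqrt m$. Probabilities are over the learner and an independent $z\sim P$. Both learners, and the predictors they return, run in time $\mathrm{poly}(n,r)$. The bounds on cost hold even when (2) fails.

**Lemma 3 (Coarse).** *Let $P$ be any distribution on $\{0,1\}^n$. From $r$ samples of $P$ and $2nr^2$ evaluations, Coarse returns $h$ with*

$$\Pr\big[\,|h(z)-v(z)|>132n^2T\,\Gamma/\sqrt R\,\big]\le1/T.$$

**Lemma 4 (Fine).** *Let $P\le A\mu$ pointwise, where $\mu$ is a known product distribution with full support. From $nr$ samples of $P$ and $O(n^3r^2\log r)$ evaluations, Fine returns $h$ with*

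$$\Pr\big[\,|h(z)-v(z)|>132n^2T\,\Gamma\sqrt A/R\,\big]\le1/T.$$

**Choosing the scales.** The following intuition ignores factors of $n$, $K$, and $B$. At rank $R$, a Lipschitz unit has squared approximation error about $R^{-2}$. A function of rank $R$ can also hide $R$ spikes of probability $1/m$ each. If a missed spike may have height $1$, the residual is $R^{-2}+R/m$, and the best single rank gives final error $m^{-5/6}$.

Clipping limits the height of the spikes that a fine predictor can miss. It then suffices to reach each accuracy $\tau$ outside a set of probability $1/(m\tau^2)$, which means $A=m\tau^2$. Coarse does so within budget when $\tau\ge m^{-1/4}$. Below that level $A\le\sqrt m$, and Fine does so within budget.

## 3 Lower Bounds

Both results in this section concern Shapley or Banzhaf values and budgets $m\le2^{n-4}$.

**Theorem 5 (Optimality for Every Profile).** *Let $\vartheta_1\ge\vartheta_2\ge\cdots\ge0$. For every randomized, adaptive estimator that makes at most $m$ evaluations, there is a $v$ with $\theta_R(v)\le\vartheta_R$ for all $R$ on which its error is at least*

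$$\frac1{32m}\max_{1\le R\le\sqrt m}\sqrt R\,\vartheta_R .$$

*There is also a single ReLU unit with $B\le1$ on which its error is at least $1/(32m\log_2(64m))$.*

The estimator may be biased and may use unlimited computation. Theorems 1 and 5 therefore determine the minimax error of every profile class up to $\mathrm{poly}(n)$. For example, $\vartheta_R=R^{-\beta}$ with $\beta\geq0$ gives the rate $m^{-\min\{1,\,3/4+\beta/2\}}$.

Call an estimator *linear* if it returns $\sum_{j\le m}b_jv(S_j)$, where the joint distribution of the sets $S_j$ and vectors $b_j$ does not depend on $v$. This includes permutation sampling, MSR, Kernel SHAP without feature selection [LL17], Leverage SHAP [MW25], PolySHAP with a fixed set of interactions [FWM26], Linear MSR [WLM25], and ArraySHAP [UM26].

**Theorem 6 (Linear Estimators).** *Every linear estimator has error at least $1/(3\sqrt m)$ on some $v$ with $\Gamma_m(v)=1$. This $v$ is a ReLU network with $K\le\log_2(32m)$ and $B\le1+4\log_2^2(32m)$.*

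## Limitations and Broader Impacts

Our bound improves on the MSR bound only when $m$ exceeds roughly $n^{11}(\Gamma/\|v\|_\infty)^2$, and we report no experiments. The algorithm saves evaluations, and we do not claim that it saves running time. Its error bound, unlike its unbiasedness, requires a valid $\Gamma$.

We do not know whether the dependence on $K$, or the width-free rate $m^{-3/4}$, is the best that an efficient algorithm can achieve for networks. Corollary 2 does not cover deeper networks, for which query learning is cryptographically hard at some constant depth [CGKM22]. Because the method builds an accurate copy of the value function, it also shows how much coalition queries reveal about a model.

## Appendix A: Proof of the Crossover Guarantee

We prove Theorem 1 from Lemmas 3 and 4. Under (2), $\|v\|_\infty\le\Gamma$, because $\gamma_2$ bounds every entry of a matrix. The main task is to show

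$$\mathbb E\;\mathbb E_{S\sim\mathcal D}[v(S)-g(S)]^2=O\big(n^{11}\lambda^8\,\Gamma^2/m\big). \tag{4}$$

If $J<1$, then $m<4C_0n^6\lambda^5$ and $g=0$, so (4) holds. Assume $J\ge1$.

**Budget.** We have $J\le T\le2\lambda$. Every call to a learner has $R\le2^J$ and $RA\le4^J$. Hence $r\le16n\lambda2^J$, and $2(r+1)\le\sqrt m$ for large $C_0$, as the lemmas require.

A call spends at most $2nrA\le16n^2T4^J$ evaluations on rejection sampling. It spends $O(n^3r^2\log r)=O(n^5\lambda^34^J)$ inside the learner. There are at most $2n\lambda^2$ calls. Steps 2 and 3 therefore use $O(n^6\lambda^54^J)$ evaluations, which is at most $\lfloor m/2\rfloor$ for large $C_0$. Step 4 uses $\lceil m/2\rceil$. All steps take polynomial time.

**Aborting.** Each draw is accepted with probability at least $1/A$. A call needs $q\ge8nT\ge40n$ samples, so by the Chernoff bound it aborts with probability at most $e^{-q/4}\le e^{-10n}$. There are fewer than $2^n$ calls, so the algorithm aborts with probability at most $2^{-n}\le1/m$. This event contributes at most $\Gamma^2/m$ to (4). It remains to analyze the process that never aborts, in which the learners receive independent samples from the intended distributions.

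**One scale.** Fix $s$ and $\ell$, and let $\Omega_t=\mathbb E_\mu\,\omega_t$. Since $1\le\omega_{t-1}\le A$, the distribution $P=\omega_{t-1}\mu/\Omega_{t-1}$ satisfies $P\le A\mu$. For Coarse, $1/\sqrt R=2^{-\ell}$. For Fine, $\sqrt A/R=2^{-\ell}$. In both cases, conditionally on the past,

$$\Pr_{h_t,\,z\sim P}\big[|h_t(z)-v(z)|>\tau_\ell\big]\le1/T.$$

Also $\omega_t\le\omega_{t-1}\,(1+\mathbb 1[|h_t-v|>\tau_\ell])$. So $\mathbb E\,\Omega_t\le(1+1/T)\,\mathbb E\,\Omega_{t-1}$, and $\mathbb E\,\Omega_T\le e$.

Say that level $\ell$ *fails* at $z$ if its median differs from $v(z)$ by more than $\tau_\ell$. In that case at least $2J+1$ of the $h_t$ do too, so $\omega_T(z)=A$. By Markov's inequality, over the algorithm and $z\sim\mu$,

$$\Pr[\text{level }\ell\text{ fails at }z]\le e\,4^{\ell-J}.$$

**Combining scales.** We have $|g_{s,0}-v|\le\Gamma\le\tau_0$. Clipping to an interval that contains $v(z)$ cannot increase the distance to $v(z)$. By induction, $|g_{s,\ell}(z)-v(z)|\le\tau_\ell$ if none of the levels $1,\dots,\ell$ fails at $z$. If the first failure is at level $\ell$, then

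$$|g_{s,J}(z)-v(z)|\le\tau_{\ell-1}+\sum_{j\ge\ell}\tau_{j-1}\le6\tau_\ell.$$

Since $\tau_\ell^24^{\ell-J}=\tau_J^2$ and $4^{-J}<4C_0n^6\lambda^5/m$,

$$\mathbb E\,\mathbb E_\mu(v-g_{s,J})^2\le\tau_J^2+\sum_{\ell=1}^J36\tau_\ell^2\,e\,4^{\ell-J}\le100J\tau_J^2=O\big(n^{10}\lambda^8\Gamma^2/m\big).$$

The mode of $\mathrm{Binomial}(n,s/n)$ is $s$, so $\mu$ gives probability at least $1/(n+1)$ to the sets of size $s$. Conditioned on this size, both $\mu$ and $\mathcal D$ are uniform. Passing from $\mu$ to $\mathcal D$ thus costs a factor of at most $n+1$. The clipping in Step 3 only reduces the error. This proves (4).

**The correction.** Condition on $g$. The two sums in Step 4 are independent, with means $\phi(g)$ and $\phi(v-g)$. So $\tilde\phi$ is unbiased, whether or not (2) holds. Since $\|a(S)/\mathcal D(S)\|_2=Z$ and $|g|\le\Gamma$,

$$\mathbb E\big[\|\tilde\phi-\phi(v)\|_2^2\mid g\big]\le\frac{Z^2\Gamma^2}{m^2}+\frac{2Z^2}{m}\,\mathbb E_{\mathcal D}(v-g)^2.$$

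Taking expectations and applying (4) completes the proof. ∎

## Appendix B: The Weak Learners

We use three facts about the norm $\gamma_2$.

- It does not increase when rows or columns are deleted or repeated.
- It is at most the largest Euclidean norm of a row, and likewise of a column. To see this, take one factor to be the identity.
- If $E$ has $q$ columns and its rows have weights $\nu(x)\ge0$, then the nuclear norm satisfies $\|\mathrm{diag}(\nu)^{1/2}E\|_*\le\gamma_2(E)\,(q\sum_x\nu(x))^{1/2}$. This follows from $\|XY\|_*\le\|X\|_F\|Y\|_F$.

Let $H$ consist of any rows and at most $\sqrt m$ columns of an unfolding of $v$, with repetitions allowed. The part of $H$ coming from $v-f$ has $\gamma_2$ norm at most $m^{1/4}\|v-f\|_\infty$. So (2) gives, for every $R\le\sqrt m$,

$$H=L+E,\qquad\operatorname{rank}L<R,\qquad\gamma_2(E)\le\theta:=\Gamma/\sqrt R. \tag{5}$$

Call column $j$ of a matrix $H$ *$\sigma$-spanned* if there is a vector $c$ with $c_j=0$, $\|c\|_2\le1$, and $\|He_j-Hc\|_2\le\sqrt2\sigma$. Define $\sigma$-spanned rows by transposing.

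**Lemma 7.** *If $H=L+E$ with $\operatorname{rank}L<R$, then all but at most $2(R+\|E\|_*/\sigma)$ columns of $H$ are $\sigma$-spanned.*

*Proof.* By Weyl's inequality, the $(i+R-1)$th singular value of $H$ is at most $\|E\|_*/i$. So at most $R+\|E\|_*/\sigma$ singular values exceed $\sigma$. Let $Q$ project onto the orthogonal complement of their right singular vectors.

Since $\operatorname{tr}(I-Q)\le R+\|E\|_*/\sigma$, all but the stated number of indices have $Q_{jj}\ge1/2$. For such $j$, the vector $u=Qe_j/Q_{jj}$ has $u_j=1$, $\|u\|_2^2=1/Q_{jj}\le2$, and $\|Hu\|_2\le\sqrt2\sigma$. Take $c=e_j-u$. ∎

### B.1 The Coarse Learner (Proof of Lemma 3)

**Construction.** Draw $z^1,\dots,z^r\sim P$. For $k\in[n]$, $b\in\{0,1\}$, and $i,j\in[r]$, evaluate

$$G_k^b(i,j)=v(z^i_{<k}\,b\,z^j_{>k}).$$

These values include $F_k(i,j)=v(z^i_{\le k}\,z^j_{>k})$. Set $\sigma=12nT\theta$. To predict at $z$, fix $c_0=e_1\in\mathbb R^r$ and solve the least squares problem

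$$\min_{c_1,\dots,c_n\in\mathbb R^r}\ \sum_{k=1}^n\big(\delta_k^2+\sigma^2\|c_k\|_2^2\big),\qquad\delta_k=\|c_{k-1}^\top G_k^{z_k}-c_k^\top F_k\|_2. \tag{6}$$

Return $h(z)=\sum_ic_{n,i}\,v(z^i)$. Prediction needs no further evaluations.

**A good event.** Let $z^0\sim P$ be the test point. For $k\in[n]$, define two submatrices of $v^{[k]}$, now with $i,j\in\{0,\dots,r\}$ and $b\in\{0,1\}$.

- $X_k$ has rows $z^i_{\le k}$ and columns $b\,z^j_{>k+1}$. For $k=n$, all $2(r+1)$ columns are the empty suffix.
- $Y_k$ has rows $z^i_{<k}\,b$ and columns $z^j_{>k}$.

In each, the matrix $E$ of (5) has nuclear norm at most $\sqrt2(r+1)\theta$. The good event is that row $0$ of every $X_k$ and column $0$ of every $Y_k$ are $\sigma$-spanned. The points $z^0,\dots,z^r$ are exchangeable. By Lemma 7, the event fails with probability at most

$$2n\Big(\frac{2R}{r+1}+\frac{2\sqrt2\,\theta}{\sigma}\Big)\le\frac1T.$$

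Assume from now on that it holds.

**The optimum of (6) at $z^0$ is small.** Let $c_k^*\in\mathbb R^r$ be the coefficients that span row $0$ of $X_k$, and let $c_0^*=e_1$. Consider the row vector $u_k=(v(z^0_{\le k}z^j_{>k}))_{j\in[r]}$.

The suffixes $z^j_{>k}$ are among the columns of $X_k$, so $\|c_k^{*\top}F_k-u_k\|_2\le\sqrt2\sigma$. For $k\geq 2$, the suffixes $z^0_kz^j_{>k}$ are among the columns of $X_{k-1}$, so $\|c_{k-1}^{*\top}G_k^{z_k^0}-u_k\|_2\le\sqrt2\sigma$. For $k=1$ this last difference is zero. Thus $c^*$ has $\delta_k^2\le8\sigma^2$ for all $k$, and the optimum is at most $9n\sigma^2$.

**A small optimum gives an accurate prediction.** Let $c_1,\dots,c_n$ solve (6) at $z^0$, and define

$$\eta_k=\sum_{i=1}^rc_{k,i}\,v(z^i_{\le k}\,z^0_{>k}).$$

Then $\eta_0=v(z^0)$ and $\eta_n=h(z^0)$. Let $c_k'$ be the coefficients that span column $0$ of $Y_k$. Both $\eta_{k-1}$ and $\eta_k$ are combinations of entries of that column, so

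$$|\eta_{k-1}-c_{k-1}^\top G_k^{z^0_k}c'_k|\le\sqrt2\sigma\|c_{k-1}\|_2,\qquad|\eta_k-c_k^\top F_kc_k'|\le\sqrt2\sigma\|c_k\|_2.$$

The two bilinear terms differ by at most $\delta_k$, because $\|c_k'\|_2\le1$. Summing over $k$ and applying Cauchy–Schwarz,

$$|v(z^0)-h(z^0)|\le\sqrt2\sigma+\sum_{k=1}^n\big(\delta_k+2\sqrt2\,\sigma\|c_k\|_2\big)\le\sqrt2\sigma+\sqrt{9n}\sqrt{9n\sigma^2}\le11n\sigma.$$

Finally, $11n\sigma=132n^2T\Gamma/\sqrt R$. ∎

### B.2 The Fine Learner (Proof of Lemma 4)

Write $\mu=\mu_1\otimes\cdots\otimes\mu_n$, and let $\mu_{\le k}$ be its marginal on prefixes of length $k$. For a suffix $y$, let $v_y(x)=v(xy)$. For nonnegative weights $\nu$, let $\|u\|_\nu^2=\sum_x\nu(x)u(x)^2$.

**Construction.** We maintain weights $\nu_k$ on at most $N=\lceil12n^2(r+1)\ln(4r+4)\rceil$ prefixes of length $k$. Initially $\nu_0$ gives weight $1$ to the empty prefix. For $k=1,\dots,n$:

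1. *Extend.* Set $\nu_k'(xb)=\nu_{k-1}(x)\mu_k(b)$.
2. *Evaluate.* Draw $r$ fresh samples from $P$, and let $y^1,\dots,y^r$ be their suffixes after position $k$. Evaluate each $v_{y^j}$ on the support of $\nu_k'$. Let $U_k\subseteq L_2(\nu_k')$ be spanned by these functions and the constant $1$.
3. *Sparsify.* Take an orthonormal basis $u_1,\dots,u_d$ of $U_k$, and let $\kappa(x)=\sum_iu_i(x)^2$. Draw $N$ prefixes independently with probabilities $\nu_k'(x)\kappa(x)/d$. Form $\nu_k$ by giving each draw weight $d/(N\kappa(x))$. Repeat this step until

$$\big(1-\tfrac1{2n}\big)\|u\|_{\nu_k'}^2\le\|u\|_{\nu_k}^2\le\big(1+\tfrac1{2n}\big)\|u\|_{\nu_k'}^2\quad\text{for all }u\in U_k. \tag{7}$$

This uses at most $2nrN=O(n^3r^2\log r)$ evaluations. Checking (7) needs none.

The matrix Chernoff bound [Tro12, Theorem 1.1] concerns a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $d/N$, whose total mean is $I$. For $\varepsilon\le1$, all eigenvalues of the sum lie in $[1-\varepsilon,1+\varepsilon]$ except with probability at most $2de^{-\varepsilon^2N/(3d)}$. Since $d\le r+1$, each attempt at (7) succeeds with probability at least $1/2$.

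A single attempt has mean $\nu_k'$. So, conditionally on everything before Step 3, the accepted weights satisfy $\mathbb E\,\nu_k\le2\nu_k'$. Applying (7) to $u=1$ shows that every $\nu_k$ and $\nu_k'$ has total weight at most $(1+\frac1{2n})^n\le2$.

Let $I_k:L_2(\nu_k)\to U_k$ be the least squares fit with weights $\nu_k$. By (7), it is well defined, fixes $U_k$, and satisfies $\|I_ku\|_{\nu_k'}^2\le(1-\frac1{2n})^{-1}\|u\|_{\nu_k}^2$. Starting from the identity $\mathcal E_0$, define linear maps

$$\mathcal E_k':L_2(\nu_k')\to L_2(\mu_{\le k}),\qquad(\mathcal E_k'u)(xb)=\big(\mathcal E_{k-1}u(\cdot\,b)\big)(x),$$

$$\mathcal E_k:L_2(\nu_k)\to L_2(\mu_{\le k}),\qquad\mathcal E_k=\mathcal E_k'I_k.$$

Return $h=\mathcal E_nv$, where $v$ is restricted to the support of $\nu_n$. These values were evaluated at $k=n$. Each $h(z)$ is computed by multiplying $n$ matrices of dimension at most $N$.

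**Stability.** Because $\mu$ is a product, $\|\mathcal E_k'\|\le\|\mathcal E_{k-1}\|$. By induction, $\|\mathcal E_k'\|^2\le(1-\frac1{2n})^{-n}\le2$.

Let $\eta_k(z)=(\mathcal E_kv_{z_{>k}})(z_{\le k})$, so that $\eta_0=v$ and $\eta_n=h$. The definition of $\mathcal E_k'$ gives $\eta_{k-1}(z)=(\mathcal E_k'v_{z_{>k}})(z_{\le k})$. Hence $v-h=\sum_{k=1}^n\Delta_k$, where for a prefix $x$ of length $k$,

$$\Delta_k(xy)=\big(\mathcal E_k'(v_y-I_kv_y)\big)(x).$$

Let $\rho_y$ be the component of $v_y$ orthogonal to $U_k$ in $L_2(\nu_k')$. Then $v_y-I_kv_y=\rho_y-I_k\rho_y$. These two terms are orthogonal, so the squared norm is at most $\|\rho_y\|_{\nu_k'}^2+2\|\rho_y\|_{\nu_k}^2$. Averaging over Step 3 gives, for every $y$,

$$\mathbb E\;\mathbb E_{x\sim\mu_{\le k}}\Delta_k(xy)^2\le10\,\|\rho_y\|_{\nu_k'}^2. \tag{8}$$

**Most suffixes are well approximated.** Set $\sigma=12nT\theta/\sqrt r$, and call $y$ *good* if $\|\rho_y\|_{\nu_k'}\le\sqrt2\sigma$. Which suffixes are good is determined before Step 3.

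Let $y^0$ be the suffix of the test point $z\sim P$. Given $\nu_k'$, the suffixes $y^0,\dots,y^r$ are independent and identically distributed. Consider the matrix with entries $\nu_k'(x)^{1/2}v(xy^j)$. By (5), it is within nuclear norm $\theta\sqrt{2(r+1)}$ of a matrix of rank less than $R$. If its column $0$ is $\sigma$-spanned, then $y^0$ is good. Lemma 7 and exchangeability give

$$\Pr[y^0\text{ is not good}]\le\frac{2R}{r+1}+\frac{2\sqrt2\,\theta}{\sigma\sqrt{r+1}}\le\frac1{2nT}.$$

**Change of measure.** Let $\zeta^2=40nTA\sigma^2$. Using $P\le A\mu$, then Markov's inequality and (8),

$$\Pr\big[y^0\text{ is good and }|\Delta_k(z)|>\zeta\big]\le A\cdot\frac{20\sigma^2}{\zeta^2}=\frac1{2nT}.$$

A union bound over $k$ shows that $|v(z)-h(z)|\le n\zeta$ with probability at least $1-1/T$. Since $r=8nTR$, we have $n\zeta=\sqrt{720}\,n^2T\,\Gamma\sqrt A/R$, which is below the stated threshold. ∎

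## Appendix C: Profiles of Networks and Other Models

*Proof of Corollary 2.* Let $\beta_j=L_j\|w_j\|_1$. Units with $w_j=0$ are constant. For any other unit, $\langle w_j,z\rangle$ lies in an interval of length $\|w_j\|_1$. So the unit equals $\varphi_j(s_j(z))$, where $s_j$ is affine with values in $[0,1]$ and $\varphi_j$ is $\beta_j$-Lipschitz.

Expand $\varphi_j(s)=\sum_{q\ge0}\alpha_{jq}\cos(\pi qs)$. Parseval's identity for $\varphi_j'$ gives $\sum_qq^2\alpha_{jq}^2\le2\beta_j^2/\pi^2$. For an integer $Q\ge1$ we have $\sum_{q\ge Q}q^{-2}\le2/Q$, so Cauchy–Schwarz gives

$$\sum_{q\ge Q}|\alpha_{jq}|\le\beta_j/\sqrt Q. \tag{9}$$

By the angle addition formula, every unfolding of $\cos(\pi qs_j(z))$ has rank at most $2$ and $\gamma_2$ norm at most $1$.

By (9) with $Q=1$, the nonconstant terms of $v$ have total $\gamma_2$ norm at most $\sum_j\beta_j$. Evaluating at $\emptyset$ shows that the constant term has absolute value at most $B$. Thus $\theta_R(v)\le\theta_1(v)\le2B$, and $\Gamma_m(v)\le2Bm^{1/4}$.

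For $R\ge2$, let $Q=\lfloor(R-2)/(2K)\rfloor+1\ge R/(4K)$. The terms with $q<Q$ have total rank at most $2K(Q-1)+1<R$. By (9), $\theta_R(v)\le B/\sqrt Q\le2B\sqrt{K/R}$. Together with the bound on $\theta_1$, this gives $\Gamma_m(v)\le2B\sqrt K$. Theorem 1 with $f=v$ finishes the proof. ∎

**Trees and kernels.** Suppose $v(z)=\sum_{j\le K}\alpha_j\prod_i\psi_{ji}(z_i)$ with $|\psi_{ji}|\le1$, and let $B=\sum_j|\alpha_j|$. This covers tree ensembles of any depth with $K$ leaves in total, and Gaussian kernel machines with $K$ support vectors. Every unfolding has rank at most $K$ and $\gamma_2$ norm at most $B$. Hence $\Gamma_m(v)\le B\min\{\sqrt K,m^{1/4}\}$.

## Appendix D: Proofs of the Lower Bounds

Choose $d$ with $16m\le2^d<32m$, so that $d\le n$. Our hard functions depend only on the first $d$ players. For Shapley and Banzhaf values, these players receive the same values as in the $d$-player game. Let $a^{(d)}(S)$ be the coefficient vectors of that game. Then

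$$\|a^{(d)}(S)\|_2^2\ge4^{1-d}\quad\text{for all }S\subseteq[d]. \tag{10}$$

For Banzhaf values, the left side is $d\,4^{1-d}$. For Shapley values and $0<s=|S|<d$, it is $\binom ds^{-2}(\frac1s+\frac1{d-s})\geq\frac4d\binom ds^{-2}$, and $\binom ds\le2^d/\sqrt d$. For $s\in\{0,d\}$ it is $1/d$.

*Proof of Theorem 5.* Fix $R\le\sqrt m$. Let $q=2^j$ satisfy $R/2<q\le R$, and let $M=2^{d-j}$. Since $q^2\le m$, we have $q\le M/16$.

Choose a uniformly random injection $u\mapsto\xi_u$ from $\{0,1\}^j$ to $\{0,1\}^{d-j}$, and independent uniform signs $\varepsilon_u$. Define a $d$-player game with value $\varepsilon_u\vartheta_R$ at each *spike* $u\,\xi_u$ and value $0$ elsewhere. Let $v$ extend it by null players.

*The profile.* Every unfolding has rank at most $q\le R$. In the $d$-player game, the $k$th unfolding has at most one nonzero entry per row if $k\ge j$. By injectivity, it has at most one per column if $k<j$. So its $\gamma_2$ norm is at most $\vartheta_R$. Adding null players only repeats rows and columns. Hence $\theta_{R'}(v)\le\vartheta_R\le\vartheta_{R'}$ for $R'\le R$, and $\theta_{R'}(v)=0$ for $R'>R$.

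*Most spikes are missed.* Fix the estimator's random seed. Say that a query lies in block $u$ if it begins with $u$. At most $4m/M$ blocks receive $M/4$ or more queries.

Consider a query to a block whose spike has not been found and which has received fewer than $M/4$ earlier queries. Given the history and all the other spikes, $\xi_u$ is uniform over at least $M-q-M/4\ge M/2$ strings. So the query finds the spike with probability at most $2/M$. The expected number of spikes found is therefore at most $6m/M\le3q/8$.

*The error.* Given the history and all spike positions, the signs of the missed spikes are still independent and uniform. By (10), the mean squared error is at least

$$\frac{5q}8\cdot\vartheta_R^2\,4^{1-d}\ge\frac{R\,\vartheta_R^2}{(32m)^2}.$$

Averaging over the seed, some $v$ in the support has at least this mean squared error. Maximizing over $R$ proves the first claim.

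For $R=1$ there is one spike $\xi$, and $v(z)=\pm\vartheta_1\,\mathrm{ReLU}(1-\|z_{\le d}-\xi\|_1)$. On the cube this is a single ReLU unit with $B\le(d+1)\vartheta_1$. Taking $\vartheta_1=1/(d+1)$ proves the second claim. ∎

*Proof of Theorem 6.* Let $v(S)=(-1)^{|S\cap Q|}$ for a uniformly random $Q\subseteq[d]$. Every unfolding has rank $1$ and $\gamma_2$ norm $1$, so $\Gamma_m(v)=1$.

Fix the estimator's seed. The first $d$ coordinates of its output equal $\sum_{S\subseteq[d]}b(S)v(S)$, where the vectors $b(S)$ do not depend on $Q$ and at most $m$ of them are nonzero. As functions of $Q$, the values $v(S)$ for $S\subseteq[d]$ are orthonormal. By (10), the squared error averaged over $Q$ is at least

$$\sum_{S\subseteq[d]}\|b(S)-a^{(d)}(S)\|_2^2\ge(2^d-m)\,4^{1-d}\ge\frac1{9m}.$$

Averaging over the seed, some $Q$ gives error at least $1/(3\sqrt m)$. Finally, with $s=|S\cap Q|$,

$$v(S)=1-2\,\mathrm{ReLU}(s)+4\sum_{i=1}^{d-1}(-1)^{i+1}\,\mathrm{ReLU}(s-i).$$

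This is a ReLU network with $d$ units and $B\le1+4d^2$. ∎
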